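\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ga}{\mathcal G}
\newcommand{\fr}{\mathcal H}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\R}{\mathbf R}
\newcommand{\dR}{\langle\mathbf R\rangle}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\FUS}{\mathrm{FUS}_\mu}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\last}{\mathit{last}}
\newcommand{\bits}{\mathit{bits}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\mA}{\mathsf A}
\newcommand{\mB}{\mathsf B}
\newcommand{\bl}{\mathsf o}

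\title{Uniform Strategies with Fixpoints:\\ a Dichotomy for Letterwise Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maubert and Pinchinat showed how to synthesize fully-uniform strategies for LTL enriched with a modality over related plays, and asked whether the result extends to the linear-time $\mu$-calculus. We settle this question for letterwise relations, which compare the observations of two plays letter by letter through a fixed finite family of arbitrary binary relations. If the family satisfies a decidable combinatorial condition, then synthesis on finite arenas takes elementary time and finite memory suffices. Every other family simulates the order $0\le 1$. Synthesis is then undecidable on one fixed arena, for formulas that add a single fixpoint operator to the original language, and some property admits fully-uniform strategies but no computable one. In particular, this happens for every single preorder on observations that is not an equivalence.
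\end{abstract}

\noindent\textbf{Keywords:} uniform strategies, linear-time $\mu$-calculus, epistemic logic, plausibility, undecidability

\section{Introduction}

Many requirements on a strategy compare a play with other plays. A secret is kept if the current play looks like one in which the secret does not hold, and a fault is diagnosed when all plays that look like the current one are faulty. Maubert and Pinchinat \cite{MP12} express such requirements by adding to LTL a modality $\R$, which ranges over the finite plays related to the current one. The relation need not be an equivalence, and plausibility preorders are among their motivations. When $\R$ ranges over the related plays of the whole arena, the strategies that enforce a formula are called \emph{fully-uniform}. They prove that the existence of such a strategy is decidable for finite arenas and relations recognized by finite transducers, and that finite memory suffices.

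Their non-elementary procedure was later shown to be optimal \cite{MPB13}, and was extended to branching time and to several relations \cite{Mau14,BMP15}. The variant in which $\R$ ranges only over outcomes of the strategy is undecidable \cite{MP13}. We address the first extension proposed in the discussion of \cite{MP12}, which replaces LTL by the linear-time $\mu$-calculus. The procedure of \cite{MP12} spends one powerset construction per nested modality, so it fails when a fixpoint variable occurs under $\R$.

For arbitrary transducers a negative answer is immediate, since a transducer can perform one step of a Turing machine. The relations used to model observers are much simpler than this. In the examples of \cite{MP12} on imperfect information, opacity, non-interference and diagnosis, each position emits at most one observation, and two plays are compared observation by observation. We keep this form, but let the comparison of two observations be given by any binary relation, and we allow several such relations. We call the resulting relations between plays \emph{letterwise}.

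The closest earlier results concern equivalences. For agents with synchronous perfect recall, model checking LTL with common knowledge is undecidable \cite{MS99}, and so is model checking the epistemic $\mu$-calculus of \cite{SG02}. Bozianu, Dima and Enea \cite{BDE13} recover decidability, for branching time, when the agents whose modalities interact in a fixpoint have comparable observations. The undecidability of common knowledge comes from alternating between two relations, so it says nothing about a single preorder. Indeed, the modal $\mu$-calculus is first-order definable on finite transitive structures \cite{DO09}, and one might expect preorders to be harmless.

We show that the order $0\le1$ already causes undecidability, and that among letterwise relations it is the only cause. We define a decidable condition on finite families of relations between observations, called \emph{tameness}. For a tame family, the iterated powerset construction stabilizes after a number of steps that depends only on the family. Decidability and the sufficiency of finite memory then extend to arbitrary fixpoints. A family that is not tame simulates $0\le1$, and both results fail, already for alternation-free formulas. For equivalences, tameness is the familiar requirement that they form a chain.

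Section~\ref{sec-logic} introduces the language, and Section~\ref{sec-frames} defines tameness and states the dichotomy. Section~\ref{sec-examples} works out the condition for usual kinds of relations. The positive half is proved in Section~\ref{sec-upper} and the negative half in Section~\ref{sec-lower}. Section~\ref{sec-discussion} comments on the scope of the result.

\section{Uniformity properties with fixpoints}
\label{sec-logic}

An \emph{arena} $\ga=(V,E,v_I,\ell)$ has a finite set of positions $V=V_1\uplus V_2$, shared between Players 1 and 2, a set of edges $E$ in which every position has a successor, an initial position $v_I$, and a finite set $\ell(v)$ of atomic propositions for each $v\in V$. As in the diagnosis example of \cite{MP12}, the players need not alternate. A \emph{trace} is an infinite path, and a \emph{play} is a finite or infinite path that starts in $v_I$. We write $\pi[0,k]$ for the prefix of $\pi$ that ends at index $k$, $\pi[k,\infty]$ for the suffix that starts there, and $\last(\rho)$ for the last position of a finite play $\rho$. A \emph{strategy} for Player 1 selects a successor after each finite play ending in $V_1$. It has \emph{finite memory} if a finite automaton with output computes it.

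\subsection{Syntax}

Let $\Ag$ be a finite nonempty set of indices. Formulas are given by
\[
\varphi ::= p \mid Z \mid \neg\varphi \mid \varphi\wedge\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \R_i\varphi \mid \mu Z.\varphi ,
\]
where $p$ is a proposition, $Z$ is a variable and $i\in\Ag$. In $\mu Z.\varphi$, the free occurrences of $Z$ in $\varphi$ lie under an even number of negations. A \emph{sentence} has no free variable. We use the standard abbreviations, including $\F$, $\G$, $\nu Z.\varphi$ and $\langle\R_i\rangle\varphi:=\neg\R_i\neg\varphi$, and we omit $i$ when there is only one index. With one index and no variables, this is the language of \cite{MP12}.

\subsection{Semantics}

Fix an arena and relations $(\leadsto_i)_{i\in\Ag}$ between its finite plays. A \emph{point} is a pair $(\pi,k)$ of an infinite play and an index. A \emph{valuation} $e$ assigns a set of points to each variable, and a formula denotes a set of points $\sem\varphi_e$. The LTL operators have their usual meaning, $\sem Z_e=e(Z)$, and
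\begin{itemize}
\item $(\pi,k)\in\sem{\R_i\varphi}_e$ if $(\pi',k')\in\sem\varphi_e$ for all points $(\pi',k')$ with $\pi[0,k]\leadsto_i\pi'[0,k']$;
\item $\sem{\mu Z.\varphi}_e$ is the least fixpoint of $Y\mapsto\sem\varphi_{e[Z\mapsto Y]}$.
\end{itemize}

\begin{definition}
A strategy for Player 1 is \emph{fully-uniform} for a sentence $\varphi$ if $(\pi,0)\in\sem\varphi$ for every infinite play $\pi$ that follows the strategy.
\end{definition}

\section{Letterwise relations}
\label{sec-frames}

\begin{definition}
A \emph{frame} $\fr=(O,(H_i)_{i\in\Ag})$ consists of a finite nonempty set $O$ of observations and of relations $H_i\subseteq O\times O$. For $u,u'\in O^*$ we write $u\to_i u'$ if $|u|=|u'|$ and $u[j]\mathrel{H_i}u'[j]$ for every $j$.

An \emph{arena over $\fr$} is an arena with a map $h:V\to O\cup\{\epsilon\}$, extended to plays as a morphism. Its relations are
\[
\rho\leadsto_i\rho' \quad\text{if}\quad h(\rho)\to_i h(\rho').
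\]
It is \emph{synchronous} if $h$ erases no position, except possibly an initial position without incoming edge.
\end{definition}

Each $\leadsto_i$ is the restriction to plays of a relation recognized by a one-state transducer. Taking equality for $H_i$ gives the relations of \cite[Example 2]{MP12}.

\begin{definition}
The problem $\FUS(\fr)$ asks, given an arena over $\fr$ and a sentence, whether Player 1 has a fully-uniform strategy.
\end{definition}

To evaluate a fixpoint, one follows long sequences $u_0\to_{i_1}u_1\to_{i_2}\cdots$ of words. The next definition records which letters occur in each word of such a sequence.

\begin{definition}
A \emph{pattern} is a finite or bi-infinite sequence of \emph{steps} $(A_{t-1},i_t,A_t)$, where $i_t\in\Ag$ and the \emph{layers} $A_t$ are nonempty subsets of $O$. Every letter of $A_{t-1}$ must have an $H_{i_t}$-successor in $A_t$, and every letter of $A_t$ an $H_{i_t}$-predecessor in $A_{t-1}$.

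The \emph{graph} of the pattern has a vertex $(t,a)$ for each $a\in A_t$, and an edge from $(t-1,a)$ to $(t,b)$ when $a\mathrel{H_{i_t}}b$. Its \emph{components} are the connected components obtained by ignoring the direction of edges.
\end{definition}

Every component meets every layer, so there are at most $|O|$ components.

\begin{definition}
Step $t$ is a \emph{cut} of a pattern if there is an edge from $(t-1,a)$ to $(t,b)$ whenever these two vertices lie in the same component. A frame is \emph{tame} if every periodic bi-infinite pattern has a cut.
\end{definition}

Informally, a path that crosses a cut forgets everything except its component.

\begin{example}
Let $O=\{0,1\}$, and take the pattern whose layers are all equal to $O$. For equality it has two components, and every step is a cut. For the order $0\le1$ it has one component, and no edge leads from $(t-1,1)$ to $(t,0)$. Hence the frame $(\{0,1\},\le)$ is not tame.
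\end{example}

\begin{theorem}
\label{thm-main}
Let $\fr$ be a fixed frame.
\begin{enumerate}
\item If $\fr$ is tame, then $\FUS(\fr)$ is decidable in elementary time. Whenever a fully-uniform strategy exists, one with finite memory can be computed.
\item If $\fr$ is not tame, then there is a synchronous arena over $\fr$ such that:
\begin{enumerate}
\item the existence of a fully-uniform strategy in this arena is undecidable, even for sentences with a single occurrence of $\mu$;
\item for some sentence without nested occurrences of $\mu$, Player 1 has a fully-uniform strategy but no computable one.
\end{enumerate}
\end{enumerate}
Moreover, it is decidable whether a given frame is tame.
\end{theorem}

\section{Frameworks from the literature}
\label{sec-examples}

Before proving the theorem, we make tameness explicit in the usual settings of epistemic and doxastic logic.

\subsection{Knowledge and plausibility}

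\begin{proposition}
A frame whose relations are reflexive is tame if, and only if, they are equivalences that form a chain under inclusion.
\end{proposition}

\begin{proof}
Suppose that they form a chain of equivalences. In a pattern, choose a step that uses the largest relation occurring in the pattern. The letters of each component lie in one class of this relation, so the step is a cut.

Conversely, take the pattern whose layers are all equal to $O$ and whose indices alternate between $i$ and $j$. By reflexivity, its components are the sets $\mathbb Z\times B$, where $B$ is a class of the equivalence generated by $H_i\cup H_j$. If there is a cut, then $H_i$ or $H_j$ equals this equivalence. The case $i=j$ shows that each relation is an equivalence, and the general case shows that any two are comparable.
\end{proof}

\begin{corollary}
For a single reflexive relation $H$ on $O$, the problem $\FUS(O,H)$ is decidable if, and only if, $H$ is an equivalence.
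\end{corollary}

Thus every plausibility preorder with a strict comparison gives an undecidable problem. So does an imprecise sensor with values in $\{1,2,3\}$ that confuses values at distance at most one.

\subsection{A single arbitrary relation}

The \emph{core} of a relation $H$ is the set of letters that occur on a bi-infinite $H$-path.

\begin{proposition}
\label{prop-single}
A frame $(O,H)$ is tame if, and only if, there are a partition of the core and a permutation $f$ of its blocks such that the restriction of $H$ to the core is $\bigcup_B B\times f(B)$.
\end{proposition}

\begin{proof}
The layers of a bi-infinite pattern lie in the core, so we may assume that the core is nonempty. Suppose that $f$ exists, and write $[a]$ for the block of $a$. In such a pattern, $(t,a)\mapsto f^{-t}([a])$ is constant on components. Hence every step is a cut.

Conversely, take the pattern whose layers are all equal to the core. It is invariant under translation. Therefore its components induce the same partition on every layer, and if it has a cut then step $1$ is a cut. The component that meets layer $0$ in a block $B$ meets layer $1$ in a block $f(B)$, and this defines the required permutation.
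\end{proof}

\subsection{Belief}

Belief is usually modelled by relations that are transitive and Euclidean. Such a relation is an equivalence on its core, so it is tame by Proposition~\ref{prop-single}. With several believers, tameness does not require a hierarchy.

\begin{example}
Every frame whose relations are partial functions is tame. In a periodic pattern each step is a surjection between layers, hence a bijection by periodicity. The components are then single paths, and all steps are cuts.

For instance, let $O=\{0,1\}^2$, with $(x,y)\mathrel{H_1}(x,0)$ and $(x,y)\mathrel{H_2}(0,y)$. Each agent reads one sensor and believes that the other sensor is silent. Their observations are incomparable, yet synthesis is decidable for the whole language, which expresses common belief.
\end{example}

\section{Automated synthesis over tame frames}
\label{sec-upper}

In this section we fix a tame frame and prove the first part of Theorem~\ref{thm-main}. We show that long patterns repeat a cut (Section~\ref{sec-repeat}), deduce that the iterated powerset construction stabilizes (Section~\ref{sec-powerset}), and eliminate the modalities in the resulting arena (Section~\ref{sec-elim}).

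\subsection{Repeated cuts}
\label{sec-repeat}

A \emph{factor} of a pattern is a pattern formed by consecutive steps of it. Let
\[
D:=(|O|+1)^{|O|},\qquad K:=D\,(|\Ag|D+1),\qquad N:=K^{|O|}.
\]

\begin{lemma}
\label{lem-repeat}
Every pattern with $N$ steps has a factor $P$ with the following property. There are two cuts $s<t$ of $P$ such that $i_s=i_t$, $A_s=A_t$, and for every $b\in A_s$ the vertices $(s,b)$ and $(t,b)$ lie in the same component of $P$.
\end{lemma}

\begin{proof}
A factor has at least as many components as the pattern containing it. Split the given pattern into $K$ pieces of equal length. If some piece has strictly more components than the whole, start again with that piece. This happens at most $|O|-1$ times. We thus obtain a factor $P$ made of $K$ nonempty pieces, each with the same number $c$ of components as $P$. The restriction of any component of $P$ to any piece is therefore connected.

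Number the components of $P$ from $1$ to $c$. The \emph{profile} of layer $t$ is the partial map on $O$ that sends $a\in A_t$ to the number of $(t,a)$. There are at most $D$ profiles.

Consider $D$ consecutive pieces. Two of their $D+1$ boundary layers have the same profile. Repeat the factor between these two layers to form a periodic bi-infinite pattern. Its vertices inherit numbers consistently, and its edges preserve numbers. Vertices with the same number are connected, because this holds within each piece and each number occurs in every layer. By tameness this periodic pattern has a cut, and the corresponding step is a cut of $P$.

Dividing the pieces into groups of $D$, we find $|\Ag|D+1$ distinct cuts of $P$. Two of them use the same index and end in layers with the same profile.
\end{proof}

This lemma is the only use of tameness in the section.

\subsection{Powerset arena}
\label{sec-powerset}

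Fix an arena $\ga$ over the frame. For $u\in O^*$, let $\supp(u)$ be the set of its letters, and let $I(u):=\{\last(\rho)\mid \rho\text{ is a finite play and }h(\rho)=u\}$.

\begin{definition}
The \emph{types} of a word $u\in O^*$ are
\[
\tau_0(u):=(\supp(u),I(u)),\qquad
\tau_{n+1}(u):=\Big(\tau_0(u),\big(\{\tau_n(u')\mid u\to_i u'\}\big)_{i\in\Ag}\Big).
\]
\end{definition}

By induction, $\tau_{n+1}(u)$ determines $\tau_n(u)$. Moreover, $\tau_n(ua)$ can be computed from $\tau_n(u)$ and the letter $a$. For $n=0$ and $u\neq\epsilon$, the set $I(ua)$ is obtained from $I(u)$ by one move to a position observed as $a$, followed by any number of moves to erased positions. The case $u=\epsilon$ is recognized from the support. For the inductive step, the $\to_i$-successors of $ua$ are the words $u'a'$ with $u\to_iu'$ and $a\mathrel{H_i}a'$. Thus $\tau_n$ is computed by a finite automaton, which for fixed $n$ is constructible in elementary time.

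The next proof bounds the length of a bisimulation game by finding a repetition in it. Shehtman uses this method to bound the modal depth of logics \cite{She16}.

\begin{proposition}
\label{prop-collapse}
If $\tau_N(u)=\tau_N(w)$, then $\tau_{N+1}(u)=\tau_{N+1}(w)$.
\end{proposition}

\begin{proof}
Suppose not. Both words are nonempty, since they are distinct and have the same support. Starting from $(u_0,w_0)=(u,w)$, we construct pairs $(u_t,w_t)$ for $0\le t\le N$ that agree on $\tau_{N-t}$ and differ on $\tau_{N-t+1}$.

Let $1\le t\le N$. The words $u_{t-1}$ and $w_{t-1}$ agree on $\tau_0$ and differ on $\tau_{N-t+2}$. So for some $i_t$, one of them has a $\to_{i_t}$-successor whose $\tau_{N-t+1}$-type is not that of any $\to_{i_t}$-successor of the other. As they agree on $\tau_{N-t+1}$, the other has a $\to_{i_t}$-successor with the same $\tau_{N-t}$-type. These two successors form the pair $(u_t,w_t)$, named so that $u_{t-1}\to_{i_t}u_t$ and $w_{t-1}\to_{i_t}w_t$.

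The sets $A_t:=\supp(u_t)=\supp(w_t)$ and the indices $i_t$ form a pattern with $N$ steps. Put
\[
U_t:=\{u'\mid u_{t-1}\to_{i_t}u',\ \supp(u')=A_t\},
\]
and define $W_t$ from $w_{t-1}$ in the same way. Since every type includes the support, the construction gives
\begin{equation}
\label{eq-types}
\tau_{N-t}(U_t)=\tau_{N-t}(W_t)\quad\text{and}\quad
\tau_{N-t+1}(U_t)\neq\tau_{N-t+1}(W_t).
\end{equation}

Take $P$ and $s<t$ from Lemma~\ref{lem-repeat}, and fix a coordinate $j$ of $u$. The vertices $(r,u_r[j])$ of $P$ form a path, so they lie in one component. Because $s$ is a cut, the $H_{i_s}$-successors of $u_{s-1}[j]$ in $A_s$ are exactly the letters of this component in layer $s$. The same holds for $t$, and the two sets of letters coincide. Hence $U_s=U_t$, and likewise $W_s=W_t$. Since $N-s\ge N-t+1$, the equality in \eqref{eq-types} for $s$ contradicts the inequality for $t$.
\end{proof}

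\begin{definition}
The \emph{powerset arena} $\widehat\ga$ is the reachable part of the product of $\ga$ with the automaton for $\tau_N$. Its positions are the pairs $(\last(\rho),\tau_N(h(\rho)))$, for $\rho$ a finite play. Owners and propositions are those of the first component.
\end{definition}

Each play $\pi$ of $\ga$ has a unique lift $\widehat\pi$, and lifting is a bijection between plays. The lifts of the plays $\rho'$ with $\rho\leadsto_i\rho'$ end exactly in the positions
\[
\{(v,\tau_N(u'))\mid h(\rho)\to_iu',\ v\in I(u')\}.
\]
This set can be read off $\tau_{N+1}(h(\rho))$. By Proposition~\ref{prop-collapse} it depends only on $x=\last(\widehat\rho)$, and we denote it by $I_i(x)$.

We can therefore interpret formulas as sets of traces of $\widehat\ga$: the formula $\R_i\varphi$ holds on a trace that starts in $x$ if $\varphi$ holds on all traces that start in $I_i(x)$.

\begin{lemma}
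\label{lem-traces}
A sentence holds at a point $(\pi,k)$ of $\ga$ if, and only if, it holds on the trace $\widehat\pi[k,\infty]$.
\end{lemma}

\begin{proof}
Let $f(\pi,k):=\widehat\pi[k,\infty]$. We show by induction on $\varphi$ that $\sem\varphi_{f^{-1}\circ e}=f^{-1}(\sem\varphi_e)$ for every valuation $e$ by sets of traces. For $\R_i$, the images under $f$ of the points related to $(\pi,k)$ are exactly the traces that start in $I_i(\widehat\pi[k])$. For $\mu$, the equality holds at every stage of the transfinite iteration, because $f^{-1}$ preserves unions. The other cases are immediate.
\end{proof}

\subsection{$\R$-elimination}
\label{sec-elim}

We now work with traces of $\widehat\ga$, and mark each position $x$ by a new proposition $\pr{at}_x$. A formula is \emph{plain} if it contains no modality $\R_i$. A valuation is plain if its values are given by plain sentences. We use two classical facts. A plain sentence can be translated in elementary time into an equivalent B\"uchi automaton \cite{Var88}. In a finite arena whose winning condition is given by a B\"uchi automaton, the winner and a finite-memory winning strategy can be computed in elementary time \cite{BL69,GTW02}.

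\begin{proposition}
\label{prop-elim}
Given $\widehat\ga$, the sets $I_i(x)$ and a sentence, one can compute in elementary time a plain sentence that holds on the same traces.
\end{proposition}

\begin{proof}
Express $\U$ by fixpoints, and push negations to the propositions using $\vee$, $\langle\R_i\rangle$ and $\nu$. To each formula $\varphi$ in this form we associate:
\begin{itemize}
\item a plain formula $\psi(s)$ in the same form, with Boolean parameters $s=(s_1,\dots,s_d)$ that occur positively;
\item a monotone map $\bits$ from valuations to $\{0,1\}^d$, computable on plain valuations,
\end{itemize}
such that $\sem\varphi_e=\sem{\psi(\bits(e))}_e$ for every valuation $e$.

Literals and variables need no parameter. For $\wedge$, $\vee$ and $\X$, apply the connective and concatenate the lists of parameters.

For $\R_i\varphi$, take the formula $\bigvee_x(\pr{at}_x\wedge s_x)$. The bit of index $x$ says whether all traces that start in $I_i(x)$ belong to $\sem\varphi_e$. It is monotone in $e$. When $e$ is plain, the induction hypothesis and substitution give a plain sentence for $\sem\varphi_e$, so the bit is computable. The case of $\langle\R_i\rangle$ is the same, with ``some trace'' in place of ``all traces''.

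For $\mu Z.\varphi$ we apply Beki\'c's principle \cite{Bek84}. Let $\psi$ and $\bits$ be associated with $\varphi$, fix $e$, and put $Y_s:=\sem{\mu Z.\psi(s)}_e$. Let $s^*$ be the least fixpoint of the monotone map
\[
s\longmapsto\bits(e[Z\mapsto Y_s])
\]
on $\{0,1\}^d$. Then $Y_{s^*}$ is a fixpoint of $Y\mapsto\sem\varphi_{e[Z\mapsto Y]}$. To see that it is the least one, let $Y$ be any fixpoint and let $s:=\bits(e[Z\mapsto Y])$. We have $Y=\sem{\psi(s)}_{e[Z\mapsto Y]}$, so $Y_s\subseteq Y$. It follows that $\bits(e[Z\mapsto Y_s])\le s$, hence $s^*\le s$ and $Y_{s^*}\subseteq Y$. We therefore associate with $\mu Z.\varphi$ the formula $\mu Z.\psi(s)$ and the map $e\mapsto s^*$. This map is monotone, and on plain valuations it is computed in at most $d+1$ iterations. The case of $\nu$ is dual.

Both $d$ and $|\psi|$ are $O(|\varphi|\,|\widehat\ga|)$. The recursion that computes $\bits$ has depth $O(|\varphi|)$. Each level multiplies the number of calls, and the size of the substituted sentences, by $O(|\varphi|\,|\widehat\ga|)$. The total time is thus elementary.
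\end{proof}

We can now prove the first part of Theorem~\ref{thm-main}. Since $N$ depends only on the frame, $\widehat\ga$ and the sets $I_i(x)$ are computed in elementary time. By Lemma~\ref{lem-traces} and Proposition~\ref{prop-elim}, the fully-uniform strategies in $\ga$ correspond to the winning strategies in $\widehat\ga$ for a plain sentence. We solve this game. A finite-memory strategy in $\widehat\ga$ gives one in $\ga$ by storing the current $\tau_N$-type in the memory.

\section{Undecidability over all other frames}
\label{sec-lower}

We turn to the second part of Theorem~\ref{thm-main}. Section~\ref{sec-lift} shows that a frame that is not tame simulates every finite partial order. It then remains to treat one partial order. For this we encode an undecidable set in a language in which no word is a proper suffix of another (Section~\ref{sec-language}), and define that language with one fixpoint (Section~\ref{sec-fixpoint}).

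\subsection{Lifting partial orders}
\label{sec-lift}

\begin{definition}
A \emph{switch} in a frame consists of indices $i_1,\dots,i_n$, sets of words $W_0,\dots,W_n\subseteq O^m$, and distinct words $\alpha,\beta$ with $W_0=W_n=\{\alpha,\beta\}$, subject to the following condition. For $u,u'\in\{\alpha,\beta\}$, there is a sequence
\[
u=w_0\to_{i_1}w_1\to_{i_2}\cdots\to_{i_n}w_n=u'\qquad\text{with } w_t\in W_t
\]
if, and only if, $(u,u')\neq(\beta,\alpha)$.
\end{definition}

A switch thus realizes the order $0\le1$, with $\alpha$ for $0$ and $\beta$ for $1$.

\begin{proposition}
\label{prop-switch}
Every frame that is not tame has a switch.
\end{proposition}

Fix a bi-infinite pattern of period $T$ that has no cut. A \emph{thread} is a periodic map $p:\mathbb Z\to O$ such that the vertices $(t,p(t))$ form a directed path in the graph of the pattern. Write $p\preceq r$ if a directed path, possibly empty, leads from a vertex of the thread $p$ to a vertex of the thread $r$. We can translate this path by common periods of $p$, $r$ and the pattern, and extend it along the two threads. Hence there is a number $L$ such that
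\begin{equation}
\label{eq-reach}
(t',r(t'))\text{ is reachable from }(t,p(t))\text{ whenever }t'-t\ge L.
\end{equation}
In particular, $\preceq$ is a preorder.

\begin{lemma}
\label{lem-threads}
For every $t$ there are threads $p\preceq r$ such that $(r(t-1),p(t))\notin H_{i_t}$.
\end{lemma}

\begin{proof}
If there are threads with $p\preceq r$ and $r\not\preceq p$, they work for every $t$. Assume therefore that $\preceq$ is an equivalence.

We first show that every vertex $x$ lies on a thread. Extend $x$ to a bi-infinite directed path. On each side of $x$, some letter occurs at two indices that are congruent modulo $T$. Repeating the two corresponding segments gives a thread $p$ from which $x$ is reachable, and a thread $r$ that is reachable from $x$. So $p\preceq r$, and hence $r\preceq p$. By \eqref{eq-reach}, there is a path through $x$ from some $(s,p(s))$ to $(s',p(s'))$, where $s'-s>0$ is a common period of $p$ and the pattern. Repeating this path gives a thread through $x$.

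Two threads that share a vertex, or that contain the two ends of an edge, are equivalent. Consequently all threads in one component are equivalent. As step $t$ is not a cut, some component contains non-adjacent vertices $(t-1,a)$ and $(t,b)$. Take $r$ through the former and $p$ through the latter.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-switch}]
Say that a pair $(p,r)$ as in Lemma~\ref{lem-threads} \emph{blocks} step $t$. Choose a blocking pair for each of the steps $1,\dots,T$, and close this set of pairs under translation by multiples of $T$. As threads are periodic, we obtain a finite set $\mathcal P$ of pairs that blocks every step.

Let $n$ be an even common period of the pattern and of all threads in $\mathcal P$, so large that \eqref{eq-reach} holds with $L=n/2$ for every pair. For each $(p,r)\in\mathcal P$, choose two paths from $(0,p(0))$ to $(n,r(n))$. The \emph{late} path follows $p$ on $[0,n/2]$, and the \emph{early} path follows $r$ on $[n/2,n]$. List all triples $(p_j,q_j,r_j)$, $1\le j\le m$, where $(p_j,r_j)\in\mathcal P$ and $q_j$ is one of the two paths chosen for this pair. For $0\le t\le n$, define
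\[
\mathbf p_t:=p_1(t)\cdots p_m(t),\qquad
\mathbf q_t:=q_1(t)\cdots q_m(t),\qquad
\mathbf r_t:=r_1(t)\cdots r_m(t),
\]
and $W_t:=\{\mathbf p_t,\mathbf q_t,\mathbf r_t\}$. Put $\alpha:=\mathbf p_0=\mathbf q_0=\mathbf p_n$ and $\beta:=\mathbf r_0=\mathbf q_n=\mathbf r_n$. The sequences $\mathbf p$, $\mathbf q$ and $\mathbf r$ lead from $\alpha$ to $\alpha$, from $\alpha$ to $\beta$, and from $\beta$ to $\beta$.

Now consider any sequence $\beta=w_0\to_{i_1}\cdots\to_{i_n}w_n$ with $w_t\in W_t$.
\begin{itemize}
\item Let $t\le n/2$ and $w_{t-1}=\mathbf r_{t-1}$. Take a coordinate $j$ such that $(p_j,r_j)$ blocks step $t$ and $q_j$ is late. Both $\mathbf p_t$ and $\mathbf q_t$ have the letter $p_j(t)$ there, so $w_t=\mathbf r_t$.
\item Let $t>n/2$ and $w_{t-1}\in\{\mathbf q_{t-1},\mathbf r_{t-1}\}$. Take a coordinate $j$ such that $(p_j,r_j)$ blocks step $t$ and $q_j$ is early. Then $w_{t-1}$ has the letter $r_j(t-1)$ there, so $w_t\neq\mathbf p_t$.
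\end{itemize}
By induction, $w_n\neq\mathbf p_n=\alpha$. Applied to the sequence $\mathbf r$, this also shows that $\beta\neq\alpha$.
\end{proof}

\begin{proposition}
\label{prop-lift}
Let $\fr$ have a switch, and let $\ga$ be an arena over a finite partial order $(X,\le)$ in which no position is erased. There are a synchronous arena $\ga'$ over $\fr$, a computable translation $\varphi\mapsto\varphi'$ of sentences, and a bijection $\sigma\mapsto\sigma'$ between strategies of Player 1, such that $\sigma$ is fully-uniform for $\varphi$ if, and only if, $\sigma'$ is fully-uniform for $\varphi'$. The strategies $\sigma$ and $\sigma'$ are computable from each other, and the translation preserves the number and the nesting of occurrences of $\mu$.
\end{proposition}

\begin{proof}
Encode $x\in X$ by a word $c(x)$ of length $M:=m|X|$ that has one block for each $y\in X$. This block is $\beta$ if $y\le x$, and $\alpha$ otherwise. Extend $c$ to a morphism. Applying the definition of a switch block by block, we see that $\rho\leadsto\rho'$ in $\ga$ if, and only if, there is a sequence
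\begin{equation}
\label{eq-chain}
c(h(\rho))\to_{i_1}w_1\to_{i_2}\cdots\to_{i_{n-1}}w_{n-1}\to_{i_n}c(h(\rho'))
\qquad\text{with } w_t\in W_t^*.
\end{equation}

The arena $\ga'$ has $n$ parts, and all positions of part $t$ carry a fresh proposition $g_t$. Part $n$ is a copy of $\ga$ in which each position $v$ is replaced by a path of $M$ positions whose observations spell $c(h(v))$. These positions inherit the owner and the propositions of $v$, and the last one carries a fresh proposition $\pr{end}$. For $0<t<n$, part $t$ belongs to Player 2. It has one path spelling each word of $W_t$, and the end of each path leads to the start of each path. Finally, a new erased initial position of Player 2 leads to the start of the path for $v_I$, and to the starts of all paths of the other parts.

Let $\varphi^*$ be obtained from $\varphi$ by the following replacements, applied recursively:
\begin{align*}
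(\X\psi)^*&:=\X^M\psi^*,\\
(\psi\U\chi)^*&:=(\pr{end}\to\psi^*)\U(\pr{end}\wedge\chi^*),\\
(\R\psi)^*&:=\R_{i_1}\big(g_1\to\R_{i_2}(g_2\to\cdots\R_{i_n}(g_n\to\psi^*)\cdots)\big).
\end{align*}
Identify the points of $\ga$ with the points of $\ga'$ at which $\pr{end}$ holds. For any valuation in $\ga'$, the restriction of the denotation of $\varphi^*$ to these points is the denotation of $\varphi$ under the restricted valuation. This follows by induction on $\varphi$. For $\R$ we use \eqref{eq-chain}, noting that related plays have the same length and hence also stop at the end of a path. For $\mu$ we use transfinite iteration, as restriction preserves unions.

Put $\varphi':=\X^M(g_n\to\varphi^*)$. It holds on all plays outside part $n$, and the choices of Player 1 in part $n$ are exactly her choices in $\ga$.
\end{proof}

\subsection{A suffix-free language}
\label{sec-language}

We use a variant of Post's tag systems (see \cite{Min67}). Given a finite alphabet $\Sigma$, a word $c_0\in\Sigma^2$ and a map $\delta:\Sigma\times\Sigma\to\Sigma^2$, define words $c_t$ by
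\[
c_{t+1}:=\delta(b,a)\,b\,z\qquad\text{if } c_t=b\,z\,a\text{ with } a,b\in\Sigma,
\]
and let $C:=\{c_t\mid t\in\mathbb N\}$. Each step removes the last letter and prepends two letters.

\begin{lemma}
\label{lem-language}
There are $\Sigma$, $c_0$, $\delta$ and a subset $\Sigma_\mA\subseteq\Sigma$ such that:
\begin{enumerate}
\item no word of $C$ is a proper suffix of a word of $C$;
\item it is undecidable whether a given word of $\Sigma_\mA(\Sigma\setminus\Sigma_\mA)^*$ is a prefix of a word of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\subseteq\mathbb N$ be recursively enumerable and undecidable. We use deterministic counter machines in which each state $q$ carries either an increment, ``add one to counter $k$ and go to $q'$'', or a test, ``if counter $k$ is zero go to $q'$, otherwise subtract one and go to $q''$''. Such machines compute all recursive functions \cite{Min67}.

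Choose a machine that starts in state $q_0$ with all counters at zero, runs forever, and enumerates $S$ in the following way. Each time it finds an element $n$, it loads $n$ into a counter. It then increments a special counter $\#$, brings the loaded counter to zero by $n+1$ tests, increments $\#$ again, and enters a state $q_{\mathrm{out}}\neq q_0$, from which the enumeration resumes. The state $q_{\mathrm{out}}$ is entered in no other way.

A \emph{symbol} is one of two markers $\mA,\mB$, a blank $\bl$, or the name of a counter. A \emph{control} is a pair $(q,f)$ of a state and a bit. A letter of $\Sigma$ consists of a symbol and a control, and $\Sigma_\mA$ is the set of letters with symbol $\mA$. The control of a word is that of its first letter. The word $c_0$ has symbols $\mA\mB$, both with control $(q_0,0)$. When the control is $(q,f)$ and the removed symbol is $x$, the two new letters are given by the following table, and both carry the new control.
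\[
\begin{array}{l|c|c}
\text{case}&\text{new symbols}&\text{new control}\\\hline
x\neq\mA,\ f=0,\ q\text{ tests counter }x&\bl\,\bl&(q,1)\\
x\neq\mA,\text{ otherwise}&x\,\bl&(q,f)\\
x=\mA,\ q\text{ increments counter }k&\mA\,k&(q',0)\\
x=\mA,\ q\text{ is a test},\ f=0&\mA\,\bl&(q',0)\\
x=\mA,\ q\text{ is a test},\ f=1&\mA\,\bl&(q'',0)
\end{array}
\]
A \emph{round} starts at a word that begins with $\mA$, and removes each of its letters once. The letter at index $j$, counted from $0$, produces the letters at indices $2j$ and $2j+1$ of the word that starts the next round. By induction, a round executes one instruction. At the start of round $r$, the control is $(q,0)$, where $q$ is the state after $r$ instructions, and each counter name occurs as many times as the value of that counter.

Read counter names as blanks, and let $d:=2^r$. The words of round $r$ then have the symbols
\[
\bl^{2j}\,\mA\,\bl^{d-1}\,\mB\,\bl^{d-1-j}
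\qquad\text{and}\qquad
\bl^{2j}\,\mB\,\bl^{2d-1}\,\mA\,\bl^{d-1-j}
\qquad(0\le j<d),
\]
each occurring once. The suffix that starts at the first marker determines which of the two forms applies, as well as $d$ and $j$. Hence it determines the index $t$ of the word $c_t$. Every word of $C$ has exactly two markers. So if $c_t$ is a suffix of $c_{t'}$, they agree from their first marker on, and $t=t'$. This proves the first point.

Now consider the output of an element $n$. The first increment of $\#$ puts this symbol at index $1$. The next $n+1$ rounds double its index each time, and leave only blanks between $\mA$ and it. After the second increment, the control is $(q_{\mathrm{out}},0)$ and the symbols begin with
\[
\mA\,\#\,\bl^{\,2^{n+2}-2}\,\#.
\]
Conversely, every word of $C$ that begins with $\mA$ and has control $(q_{\mathrm{out}},0)$ arises from such an output. Thus $n\in S$ if, and only if, one of the finitely many words with the displayed symbols and this control is a prefix of a word of $C$. This proves the second point.
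\end{proof}

Fix these data. For a word $y$ and $k\le|y|$, let $y^{(k)}$ be $y$ without its first $k$ letters. Say that $y$ \emph{fits} $a\in\Sigma$ if it begins with $\delta(b,a)\,b$ for some $b\in\Sigma$.

\begin{lemma}
\label{lem-recursion}
A word $y$ belongs to $C$ if, and only if, $y=c_0$ or $y$ fits some letter $a$ such that
\[
y^{(k)}a\in C\text{ for some }k\ge2,\qquad\text{and}\qquad y^{(k)}a\notin C\text{ for all }k\ge3.
\]
\end{lemma}

\begin{proof}
By the definition of $C$, we have $y\in C$ exactly when $y=c_0$, or $y$ fits some $a$ with $y^{(2)}a\in C$. The displayed conditions imply $y^{(2)}a\in C$. The converse follows from the first point of Lemma~\ref{lem-language}.
\end{proof}

A transitive modality can ask for the removal of at least $k$ letters, but not of exactly $k$. Lemma~\ref{lem-recursion} describes $C$ using only requests of the first kind, and it refers only to words shorter than $y$.

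\subsection{Defining the language with one fixpoint}
\label{sec-fixpoint}

Let $\Gamma:=\Sigma\times\{+,-\}$ be the set of \emph{signed} letters. For $y\in\Gamma^*$, let $\bar y\in\Sigma^*$ be $y$ without its signs. We use the partial order on
\[
X:=(\Gamma\times\{0,1\})\cup\{*\}
\]
whose only strict comparisons are $(\gamma,0)<(\gamma,1)$, for $\gamma\in\Gamma$.

We define an arena $\ga_C$ over $(X,\le)$. Player 2 writes, one letter per move, any word of $(\Gamma\times\{1\})^*(\Gamma\times\{0\})^*$. The signed letters written with flag $0$ form the \emph{live word} $y$. The \emph{writing positions} store the last letter written with its flag, the parity of $|y|$, and the first three letters of $y$, or all of $y$ if it is shorter. This finite information is updated deterministically. The observation of a writing position is the last letter written with its flag. The initial position is the writing position for the empty word, and its observation is $*$.

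From any writing position, Player 2 may also move to a position $\pr{ask}$ of Player 1. She then moves to one of two positions $\pr{yes}$ and $\pr{no}$, which carry self-loops. These three positions have observation $*$, and each is labelled only by its name. Writing positions are labelled as follows.
\[
\begin{array}{ll@{\qquad}ll}
\pr{even}:&|y|\text{ is even}&\pr{last}_\gamma:&y\text{ ends with }\gamma\\
\pr{init}:&\bar y=c_0&\pr{pos}:&y\text{ is empty or its last sign is }+\\
\pr{fit}_a:&\bar y\text{ fits }a&\pr{head}:&\bar y\text{ begins with a letter of }\Sigma_\mA
\end{array}
\]

Consider a finite play that ends in a writing position, with live word $y$. The plays related to it are obtained by raising the flags of an initial segment of $y$. There is exactly one for each suffix of $y$, and that suffix is its live word. Define
\[
\Diamond\psi:=\big(\pr{even}\wedge\dR(\neg\pr{even}\wedge\dR\psi)\big)\vee
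\big(\neg\pr{even}\wedge\dR(\pr{even}\wedge\dR\psi)\big),
\qquad \Box\psi:=\neg\Diamond\neg\psi.
\]
The change of parity forces at least one flag to be raised. Hence, for $j\ge1$, the formula $\Diamond^j\psi$ says that $\psi$ holds at some related point whose live word is $y^{(k)}$ with $k\ge j$. The future of that point is arbitrary.

We shall isolate an exact distance by asserting one number of diamonds and denying the next. This device is familiar from products of transitive modal logics \cite{RZ01,GKWZ05}. Here the negation would apply to the fixpoint variable. The signs avoid this, by letting one variable describe both $C$ and its complement. Put
\begin{align*}
\pr{In}_a&:=\X(\pr{last}_{(a,+)}\wedge Z),\\
\pr{Out}_a&:=\X(\pr{last}_{(a,-)}\to Z),\\
\theta^+&:=\pr{init}\vee\bigvee_{a\in\Sigma}\big(\pr{fit}_a\wedge\Diamond^2\pr{In}_a\wedge\Box^3\pr{Out}_a\big),\\
\theta^-&:=\neg\pr{init}\wedge\bigwedge_{a\in\Sigma}\big(\neg\pr{fit}_a\vee\Box^2\pr{Out}_a\vee\Diamond^3\pr{In}_a\big),\\
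\Phi&:=\mu Z.\big((\pr{pos}\wedge\theta^+)\vee(\neg\pr{pos}\wedge\theta^-)\big).
\end{align*}
All occurrences of $Z$ are positive.

\begin{proposition}
\label{prop-define}
Consider a point at a writing position, with live word $y$. If $\pr{pos}$ holds there, then $\Phi$ holds exactly when $\bar y\in C$. Otherwise, $\Phi$ holds exactly when $\bar y\notin C$.
\end{proposition}

\begin{proof}
We interpret $Z$ by $\sem\Phi$, unfold the fixpoint once, and argue by induction on $|y|$. After the related play with live word $y^{(k)}$, Player 2 can write either $(a,+)$ or $(a,-)$ with flag $0$. For $k\ge2$ the resulting live word is shorter than $y$, so the induction hypothesis applies to it. For $j\in\{2,3\}$ we obtain:
\begin{itemize}
\item $\Diamond^j\pr{In}_a$ holds exactly when $\bar y^{(k)}a\in C$ for some $k\ge j$;
\item $\Box^j\pr{Out}_a$ holds exactly when $\bar y^{(k)}a\notin C$ for all $k\ge j$.
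\end{itemize}
This includes the case $|y|<j$, in which there is no such $k$. By Lemma~\ref{lem-recursion}, $\theta^+$ holds exactly when $\bar y\in C$, and $\theta^-$ holds exactly when $\bar y\notin C$.
\end{proof}

We can now prove the second part of Theorem~\ref{thm-main}. By Propositions~\ref{prop-switch} and~\ref{prop-lift}, it is enough to establish (a) and (b) for $\ga_C$. Below, $x=x_1\cdots x_k$ ranges over $\Sigma_\mA(\Sigma\setminus\Sigma_\mA)^*$.

For (a), consider the sentence
\[
\varphi_x:=\Big(\bigwedge_{j=1}^k\X^j\,\pr{last}_{(x_j,+)}\Big)\to\X^k\,\G\,\neg(\pr{pos}\wedge\Phi),
\]
which has one occurrence of $\mu$. If $x$ is a prefix of some $c\in C$, then Player 2 falsifies $\varphi_x$ by writing $c$ with signs $+$ and flags $0$, whatever Player 1 does. Otherwise, by Proposition~\ref{prop-define}, every play satisfies $\varphi_x$. So a fully-uniform strategy exists exactly when $x$ is not a prefix of a word of $C$. This is undecidable by Lemma~\ref{lem-language}.

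For (b), let $\Psi:=\dR\big(\pr{head}\wedge\F(\pr{pos}\wedge\Phi)\big)$, and consider the sentence
\[
\G\big(\X\pr{ask}\to(\Psi\leftrightarrow\X\X\pr{yes})\big).
\]
The truth of $\Psi$ depends only on the current finite play. Hence Player 1 has exactly one fully-uniform strategy, which answers $\pr{yes}$ if $\Psi$ held just before $\pr{ask}$, and $\pr{no}$ otherwise. Suppose that Player 2 writes $x$ with signs $+$ and flags $0$. The only related play at which $\pr{head}$ holds is this play itself. So $\Psi$ holds exactly when $x$ is a prefix of a word of $C$, and the strategy is not computable.

It remains to decide tameness. The conclusion of Lemma~\ref{lem-repeat} can be checked for a given frame, since it concerns finitely many finite patterns. It holds if the frame is tame. Conversely, if it holds, then $\FUS(\fr)$ is decidable by Sections~\ref{sec-powerset} and~\ref{sec-elim}, so the frame is tame by what we have just proved. This completes the proof of Theorem~\ref{thm-main}.

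\section{Discussion}
\label{sec-discussion}

For letterwise relations, Theorem~\ref{thm-main} determines how far the results of \cite{MP12} extend to fixpoints. Decidability, elementary complexity, the sufficiency of finite memory and the sufficiency of computable strategies all hold for the same frames. The discussion of \cite{MP12} points out that LTL lies in the alternation-free fragment of the linear-time $\mu$-calculus. Restricting to this fragment does not move the boundary: tame frames allow every alternation, while the sentences of Section~\ref{sec-lower} have none. Nor does the boundary move if one only asks whether all plays satisfy a sentence, because the choices of Player 1 play no role in $\varphi_x$.

For equivalences, the boundary agrees with the one indicated by \cite{MS99,BDE13}, and Proposition~\ref{prop-switch} explains it: two incomparable observers can together simulate an order. The computation in $\ga_C$ is of a different nature from those based on common knowledge. Each play is related only to a finite chain of plays, and the fixpoint obtains its power by interleaving moves along this chain with moves in time.

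Several questions remain. The constant $N$ is very large, and we have not determined the exact complexity of $\FUS(\fr)$ for each tame frame. In our model all relations ignore the same erased positions. The theorem therefore does not classify agents with different sets of unobservable events, or the subword order of an observer who may miss events. Transducers whose comparison of letters depends on their state are also outside its scope.

\end{document}
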